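# When the product-rate condition fails: Exact minimax variance of adaptive experiments for long-term treatment effects with many covariate cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational records that link a short-term surrogate to a long-term outcome can guide an experiment that measures only the surrogate. Kawato (2026) shows that an adaptive Neyman design attains the smallest fixed-design efficiency bound when two products of nuisance errors are $o_p(n^{-1/2})$. We determine what is achievable when the product involving the surrogate index is larger. We assume finite-valued surrogates and outcomes, $n^{1+\gamma}$ covariate cells of comparable probability, and two samples of size of order $n$. Preliminary fits are given, with polynomial errors between $n^{-1/2}$ and $n^{-1/4}$ for the observational law and error $n^{-b}$ for the experimental laws. Away from boundary exponents, we find the asymptotic minimax mean squared error, with its constant, over all estimators and all sequential designs that oversample no cell by more than $n^g$, where $g=\infty$ is allowed. The answer is a step function governed by $k=\min\{\lceil 2b/\gamma\rceil,\lfloor g/\gamma\rfloor\}$. If $k=0$, root-$n$ mean error is impossible in quadratic loss. If $k\ge1$, the minimax variance has a closed form, and it exceeds the efficiency bound whenever the surrogate takes at least three values. It is attained by recruiting where $k$ identical observational records occur. For $k\ge2$, every design that reads only the observational covariates is strictly worse.

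## 1 Introduction

A firm testing a coupon may care about retention two years later, while its experiment records only first-month purchases. Historical customer records can supply the missing link through the surrogate index of Athey et al. (2026), the regression of the long-term outcome on the surrogate and covariates. The two data sources are often understood unequally well. The firm may have an accurate model of its past customers and only a rough model of how each type responds to a new coupon.

Kawato (2026) studies how to design such an experiment when the historical records arrive first. The proposed design recruits and assigns participants in proportion to conditional standard deviations of the surrogate index. Its estimator has limiting variance $V^{\mathrm{exp},\star}+\kappa V^{\mathrm{obs}}$, the efficiency bound minimized over fixed designs. The result requires two products of nuisance errors to be negligible (Assumption 6.6 there). One of them multiplies the error in the surrogate index by the error in a ratio of surrogate densities. A rough model of the treatment response violates this condition even when the observational fits converge faster than $n^{-1/4}$.

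This paper asks how much of that result survives such a violation if the design and the estimator may be chosen freely. We answer the question in a discrete model with more covariate cells than observations and with preliminary fits of known accuracy.

The first result is the exact minimax variance. Under Assumptions 2.1–2.3 below, it is $A_k^2+\kappa V^{\mathrm{obs}}$ when an integer $k$, determined by the exponents of the problem, is positive. When neither product condition is guaranteed,

$$A_k=A_\infty+\frac{A_1-A_\infty}{k},\qquad A_\infty=\sqrt{V^{\mathrm{exp},\star}},$$

for an explicit $A_1>A_\infty$. We also give the constant when only the condition on the surrogate index fails. With bounded oversampling, $k=0$ and the normalized risk diverges. Thus, in this model, no change of estimator removes the product condition from Kawato's design.

The second result is a design that attains the constant. It looks for $k$ observational units with identical records and recruits in their cell, at a rate that depends on their common outcome residual. It needs only one experimental wave.

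The third result is that reading the records is necessary. We compute the exact minimax variance among sequential designs that use the fits and the observational covariates, but not the realized observational surrogates and outcomes. It is strictly larger for $k\ge2$. In a binary example, a design that reads the records attains Kawato's bound although the product condition fails, while every covariate-only design at least doubles the experimental variance component.

### 1.1 Related literature

The closest work is Kawato (2026), which builds on the efficiency bound of Chen and Ritzwoller (2023) and the designs of Neyman (1934) and Kato et al. (2024). Armstrong (2022) shows that adaptive designs cannot beat the optimized efficiency bound for the ordinary treatment effect. We borrow his idea of a least favorable direction that equalizes information across the experimenter's choices. Our lower bound is in general larger than the efficiency bound, so regular parametric submodels cannot deliver it. The match between our upper and lower bounds is in the spirit of Elfving's (1952) duality. Epanomeritakis and Viviano (2025) and Opocher (2026) design experiments around observational evidence under different criteria. Cytrynbaum (2026) proves limits on covariate balancing for the unadjusted estimator.

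Our model follows the structure-agnostic framework of Balakrishnan et al. (2023). They and Jin and Syrgkanis (2025) show that product errors are unavoidable under i.i.d. sampling, and Gu et al. (2026) obtain sharp rates under a refined description of the learners. Our case $k=0$ extends this type of obstruction to sequential designs. For $k\ge1$, the product error is replaced by a variance cost, which we compute exactly. Zeng et al. (2024) study rates for treatment effects with many discrete cells under i.i.d. sampling.

Several ingredients are known. These are the augmented pseudo-outcome of Robins et al. (1994), bias correction by U-statistics (Robins et al., 2008), estimation of powers of probabilities from repeated values (Acharya et al., 2017), and priors that correlate two nuisance perturbations (Robins et al., 2009). Extra first-order variance terms are known for particular estimators (Cattaneo et al., 2018). To our knowledge, the exact constants, their step structure, and the need for outcome-dependent recruitment are new.

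### 1.2 Paper organization

Section 2 defines the model and the designs. Section 3 states the minimax variances. Sections 4 and 5 give the attaining design and the lower bound. Section 6 works out an example, and Section 7 discusses scope. All theorems are proved in Appendix A.

## 2 Setting

This section specifies the data, the accuracy of the fits, and the experiments that may be run.

### 2.1 Data and target parameter

The covariate takes values in $\{1,\dots,M\}$, whose elements we call cells. The surrogate and the outcome take values in fixed finite sets $\mathcal S$ and $\mathcal Y\subset\mathbb R$, each with at least two elements.

The observational records $Z_1,\dots,Z_n$ are i.i.d. with mass function $q(z)$, where $z=(x,s,y)$. We write $q(x)$, $q(s\mid x)$, and so on for marginals and conditionals. An experimental participant in cell $x$ and arm $w\in\{0,1\}$ has surrogate law $f_w(\cdot\mid x)$. With surrogate index $\mu(s,x)=\sum_y y\,q(y\mid s,x)$, the target is

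$$\tau=\sum_x q(x)\sum_s\mu(s,x)\{f_1(s\mid x)-f_0(s\mid x)\}.$$

Under the surrogacy assumptions, this is the long-term average effect in the observational population (Kawato, 2026, Theorem 2.1). The experiment has $N$ participants.

### 2.2 Preliminary fits

Hats denote quantities computed from fits $(\hat q,\hat f_0,\hat f_1)$, and $\hat{\mathbb E}$ is expectation under $\hat q$. The fits are nonrandom, as they are after conditioning on separate training data.

**Assumption 2.1 (Sample sizes and positivity).** *For fixed $\gamma,\kappa,\varepsilon>0$, we have $M=\lceil n^{1+\gamma}\rceil$, $N/n\to\kappa$, $\varepsilon\le M\hat q(z)\le1/\varepsilon$, and $\hat f_w(s\mid x)\ge\varepsilon$.*

The model $\mathcal P_n$ consists of all $(q,f_0,f_1)$ with $1/2\le q/\hat q\le2$ and

$$\hat{\mathbb E}\Big[\Big(\frac{q(S,Y\mid X)}{\hat q(S,Y\mid X)}-1\Big)^2\Big]\le n^{-2a},\qquad
\hat{\mathbb E}\Big[\Big(\frac{q(X)}{\hat q(X)}-1\Big)^2\Big]\le n^{-2c},$$

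$$\hat{\mathbb E}\sum_{w,s}\frac{\{f_w(s\mid X)-\hat f_w(s\mid X)\}^2}{\hat f_w(s\mid X)}\le n^{-2b}.$$

**Assumption 2.2 (Failure of the product rate).** *We have $a,c\in(1/4,1/2)$, $0<b<1/2-a$, and $b+c\ne1/2$.*

The model bounds the two products in Kawato's Assumption 6.6 by multiples of $n^{-b-c}$ and $n^{-a-b}$. The second bound is always larger in order than $n^{-1/2}$. We distinguish two cases according to the first.

- **Case I:** $b+c<1/2$, so neither product condition is guaranteed.
- **Case II:** $b+c>1/2$, so the condition on the covariate density holds.

**Remark 2.1 (Compatibility with the causal model).** The surrogacy assumptions imply $q(s\mid x)\le f_0(s\mid x)+f_1(s\mid x)$ (Kawato, 2026, Appendix A.2.1). Conversely, suppose this inequality holds, and within a cell put $p_w=q(\cdot\mid x)f_w/(f_0+f_1)$. In the observational population, draw $(W,S(W))$ with mass function $p_w(s)$. Draw $S(1-W)$ from the law proportional to $f_{1-W}-p_{1-W}$, and draw each $Y(w)$ independently from $q(\cdot\mid S(w),x)$. This gives a surrogacy model with the required laws. Our lower bounds use only uniformly small perturbations of the fits. They therefore also hold within the causal model whenever $\hat q(s\mid x)\le(1-\varepsilon)\{\hat f_0(s\mid x)+\hat f_1(s\mid x)\}$.

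### 2.3 Experimental designs

In round $t$, a design chooses $(X_t,W_t)$ as a function of the observational sample, the earlier experimental records, and an independent random seed. It then observes a fresh draw $S_t\sim f_{W_t}(\cdot\mid X_t)$. An estimator is any function of all the data and the seed. Both may use the fits.

For a fixed $g\in(0,\infty]$, we impose the recruitment cap

$$\Pr(X_t=x\mid Z_1,\dots,Z_n)\le n^g\,\hat q(x)\tag{2.1}$$

for all $t$ and $x$ and every law in $\mathcal P_n$. The value $g=\infty$ imposes no restriction.

Let $R_n$ be the infimum of $\sup_{\mathcal P_n}\mathbb E(\hat\tau-\tau)^2$ over these designs and estimators. A design is *covariate-only* if it uses the observational sample only through its covariates. Let $R_n^{\mathrm{cov}}$ be the same infimum over covariate-only designs. Their estimators may still use all the data.

**Assumption 2.3 (Nonboundary exponents).** *The ratio $2b/\gamma$ is not an integer, nor is $g/\gamma$ when it is finite.*

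Throughout, $\lambda=n/M$ and

$$k=\min\{\lceil2b/\gamma\rceil,\lfloor g/\gamma\rfloor\}.$$

## 3 Exact minimax variance

Section 3.1 defines the variance components, and Section 3.2 states the main results.

### 3.1 Variance components

Let $\mathcal H_{x,w}$ be the space of functions on $\mathcal S$ with mean zero under $\hat f_w(\cdot\mid x)$, with the $L_2$ inner product of that law. Put $\hat\mu_w(x)=\sum_s\hat\mu(s,x)\hat f_w(s\mid x)$. For $z=(x,s,y)$, define two elements of $\mathcal H_{x,w}$:

$$m_w(x)=(2w-1)\{\hat\mu(\cdot,x)-\hat\mu_w(x)\},$$

$$d_w(z)=(2w-1)\,\frac{y-\hat\mu(s,x)}{\hat q(s\mid x)}\,\{\mathbf 1(\cdot=s)-\hat f_w(s\mid x)\}.$$

Up to sign, $m_w$ is the centered surrogate index and $d_w(z)$ is the correction to it suggested by the single record $z$. We have $\hat{\mathbb E}[d_w(Z)\mid X]=0$. By Assumption 2.1,

$$r_w(x)=\hat{\mathbb E}[\|d_w(Z)\|^2\mid X=x]$$

is bounded above and away from zero. The observational score is

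$$\psi(z)=\hat\mu_1(x)-\hat\mu_0(x)+\frac{\hat f_1(s\mid x)-\hat f_0(s\mid x)}{\hat q(s\mid x)}\{y-\hat\mu(s,x)\}.$$

Evaluated at the fits, the components of Kawato's bound are

$$V^{\mathrm{obs}}=\operatorname{Var}_{\hat q}\psi(Z),\qquad V^{\mathrm{exp},\star}=A_\infty^2,\qquad A_\infty=\sum_w\hat{\mathbb E}\|m_w(X)\|.$$

For $k\ge1$, let $\nu=1/k$ in Case I and $\nu=1$ in Case II. Put $\sigma_w(x)=\{\nu^2\|m_w(x)\|^2+r_w(x)/k\}^{1/2}$ and

$$A_k=(1-\nu)A_\infty+\sum_w\hat{\mathbb E}\Big\|\nu m_w(X)+\frac{d_w(Z)}k\Big\|,\qquad
B_k=(1-\nu)A_\infty+\sum_w\hat{\mathbb E}\,\sigma_w(X).$$

These quantities are bounded and may depend on $n$ through the fits.

### 3.2 Main results

**Theorem 3.1 (Minimax variance over all designs).** *Under Assumptions 2.1–2.3, $NR_n\to\infty$ if $k=0$. If $k\ge1$, then*

$$NR_n=A_k^2+\kappa V^{\mathrm{obs}}+o(1).$$

**Theorem 3.2 (Minimax variance over covariate-only designs).** *Under Assumptions 2.1–2.3, if $k\ge1$, then*

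$$NR_n^{\mathrm{cov}}=B_k^2+\kappa V^{\mathrm{obs}}+o(1).$$

Consider Kawato's Algorithm 5.1 with fitted covariate density $\hat q(x)$ and variance estimates kept in a fixed compact subset of $(0,\infty)$. It eventually satisfies (2.1) for every $g>0$. Taking $g<\gamma$ shows that its normalized worst-case risk diverges under every estimator.

The integer $k$ has an informal explanation. A participant is more useful in a cell with several observational records, and about $n\lambda^{j-1}$ cells hold $j$ records. A cell can usefully absorb about $n^{2b}$ participants, after which a deviation of size $n^{-b}$ has been learned. These cells can therefore absorb the whole experiment when $(j-1)\gamma<2b$. They make up a fraction of about $\lambda^j$ of the population, so the cap permits this when $j\gamma<g$. The largest $j$ meeting both conditions is $k$.

**Corollary 3.1 (Comparison with the efficiency bound).** *Under Assumptions 2.1–2.3 with $k\ge1$, we have $A_\infty\le A_k\le B_k$, and the following hold.*

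*(a) $\liminf(B_k-A_\infty)>0$. If $k\ge2$, then also $\liminf(B_k-A_k)>0$.*

*(b) In Case I, and in Case II with $|\mathcal S|\ge3$, $\liminf(A_k-A_\infty)>0$.*

*(c) In Case II with $\mathcal S=\{0,1\}$, $A_k=A_\infty$ if and only if there is no cell in which*

$$\hat\mu(1,x)-\hat\mu(0,x)+\frac{(2s-1)\{y-\hat\mu(s,x)\}}{k\,\hat q(s\mid x)}$$

*takes both positive and negative values as $(s,y)$ varies.*

In this model, the efficiency bound is thus attainable only in Case II with a binary surrogate, and never by a covariate-only design.

## 4 Experimental design based on repeated records

This section constructs the attaining procedures. Version A reads the full records, and Version B is covariate-only.

**Algorithm 4.1 (for $k\ge1$).**

1. **Items.** Form a list of items $I$. Each has a cell, a weight $\omega(I)$, and, for each arm, a function $h_w(I)$ and a size $\sigma_w(I)$.
   - In both versions, each cell $x$ is an item, with $\omega=\hat q(x)$, $h_w=(1-\nu)m_w(x)$, and size $\|h_w\|$.
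   - In Version A, each set of $k$ observational units with the same record $z=(x,s,y)$ is an item. It has $\omega=\binom nk^{-1}\hat q(z)^{1-k}$, $h_w=\nu m_w(x)+d_w(z)/k$, and size $\|h_w\|$.
   - In Version B, each set $I$ of $k$ units in the same cell $x$ is an item. It has $\omega=\binom nk^{-1}\hat q(x)^{1-k}$, $h_w=\nu m_w(x)+k^{-1}\sum_{i\in I}d_w(Z_i)$, and size $\sigma_w(x)$.

2. **Normalization.** Let $\Lambda=\sum_{I,w}\omega(I)\sigma_w(I)$. Set $\bar\Lambda=\max(\Lambda,A_k)$ in Version A and $\bar\Lambda=\max(\Lambda,B_k)$ in Version B.

3. **Data collection.** Independently in each round, select $(I,w)$ with probability $\omega(I)\sigma_w(I)/\bar\Lambda$. Recruit in the cell of $I$, assign arm $w$, and record
$$\phi_t=\bar\Lambda\,h_w(I)(S_t)/\sigma_w(I).$$
With the remaining probability the round is idle: recruit from $\hat q$, assign by a fair coin, and set $\phi_t=0$. If some cell holds more than $\lceil3/\gamma\rceil$ records, make every round idle.

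4. **Estimator.** Report
$$\hat\tau=\frac1n\sum_{i=1}^n\psi(Z_i)+\frac1N\sum_{t=1}^N\phi_t.$$

**Theorem 4.1 (Attainment).** *Under Assumptions 2.1–2.3 with $k\ge1$, both versions satisfy (2.1) for all large $n$. Version A has*

$$N\sup_{\mathcal P_n}\mathbb E(\hat\tau-\tau)^2\le A_k^2+\kappa V^{\mathrm{obs}}+o(1),$$

*and Version B satisfies the same bound with $B_k$ in place of $A_k$.*

To see why Version A works, write $\rho=q/\hat q$. The expected weight on $k$-fold repeats of $z$ is $\hat q(z)\rho(z)^k$, which is close to $\hat q(z)[1+k\{\rho(z)-1\}]$. Repeats therefore magnify the error in the observational fit by a factor $k$. The correction $d_w$ can be divided by $k$ and still remove the product bias. Averaging $k$ arbitrary records from a cell, as in Version B, reduces its standard deviation only by $\sqrt k$.

## 5 Lower bound for sequential designs

This section gives the bound from which the lower halves of Theorems 3.1 and 3.2 follow.

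**Theorem 5.1 (Lower bound).** *Suppose Assumptions 2.1–2.3 hold. Let $H_w(x),J_w(z)\in\mathcal H_{x,w}$ be bounded uniformly in $n$, $x$, and $z$. In Case II, suppose also that $\hat{\mathbb E}[J_w(Z)\mid X]=0$. Put*

$$D=\sum_w\hat{\mathbb E}\langle m_w(X)+d_w(Z),\,H_w(X)+J_w(Z)\rangle.$$

*(a) Suppose that, for all $x$, $w$, $0\le j\le k$, and all records $z_1,\dots,z_j$ in cell $x$,*

$$\Big\|H_w(x)+\sum_{i=1}^jJ_w(z_i)\Big\|^2\le1.\tag{5.1}$$

*Then $NR_n\ge D^2+\kappa V^{\mathrm{obs}}-o(1)$.*

*(b) Suppose only that, for each $x$, $w$, and $0\le j\le k$, inequality (5.1) holds in expectation over $j$ independent draws from $\hat q(\cdot\mid x)$. Then $NR_n^{\mathrm{cov}}\ge D^2+\kappa V^{\mathrm{obs}}-o(1)$.*

The proof gives each cell hidden errors in both fits and lets a scalar parameter control their correlation. Given the records in a cell, this parameter moves the mean experimental law in the direction appearing in (5.1). That inequality limits the information from one participant in any cell with at most $k$ records. Cells with more records are either too few or too hard to reach to matter.

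## 6 A binary example

This section evaluates the constants when $\mathcal S=\mathcal Y=\{0,1\}$. In every cell, let

$$\hat q(s\mid x)=\tfrac12,\quad\hat\mu(0,x)=\tfrac14,\quad\hat\mu(1,x)=\tfrac34,\quad\hat f_1(1\mid x)=0.6,\quad\hat f_0(1\mid x)=0.4.$$

Then $V^{\mathrm{exp},\star}=0.24$ and $V^{\mathrm{obs}}=0.03$. We have $d_w=m_w$ when $Y=S$, which has probability $3/4$, and $d_w=-3m_w$ otherwise.

**Table 6.1.** Minimax experimental variance divided by $V^{\mathrm{exp},\star}$.

| Case and design class | Formula | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|---|
| I, all designs | $(1+1/k)^2$ | 4 | 2.25 | 1.78 | 1.56 |
| I, covariate-only | $(k-1+\sqrt{1+3k})^2/k^2$ | 4 | 3.32 | 2.96 | 2.73 |
| II, all designs | $\max\{1,(k+3)/(2k)\}^2$ | 4 | 1.56 | 1 | 1 |
| II, covariate-only | $1+3/k$ | 4 | 2.5 | 2 | 1.75 |

For instance, $(a,b,c,\gamma,g)=(0.26,0.2,0.4,0.15,\infty)$ gives Case II with $k=3$. Apart from idle rounds, Version A then recruits only in cells containing three identical records with $Y=S$. It attains the efficiency bound, while the best covariate-only design has twice the experimental variance.

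## 7 Conclusion

In this model, the product-rate condition cannot be dropped under bounded oversampling. Targeted recruitment restores the root-$n$ rate at an exactly computable variance. For $k\ge2$, the optimal design must use the individual observational records, and not just the fitted surrogate index and the covariates.

The results concern mean squared error at a fixed horizon. They assume finite-valued variables, given fits with known accuracy exponents, and the ability to recruit repeatedly within a cell. We have not determined the constants at the excluded boundary exponents or for continuous surrogates and outcomes.

## Appendix A Proofs

Constants $C$ and order terms are uniform over $\mathcal P_n$. A symbol without an arm index, such as $m=(m_0,m_1)$, is an element of $\mathcal H_x=\mathcal H_{x,0}\oplus\mathcal H_{x,1}$. Define

$$u_w(x)=\frac{f_w(\cdot\mid x)}{\hat f_w(\cdot\mid x)}-1\in\mathcal H_{x,w},\qquad\rho(z)=\frac{q(z)}{\hat q(z)},\qquad\rho_X(x)=\frac{q(x)}{\hat q(x)}.$$

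The functions $m,d,\psi,u,\rho$ are bounded. The model gives $\hat{\mathbb E}\|u\|^2\le n^{-2b}$. Since $a,c>1/4$, it also gives $\hat{\mathbb E}(\rho-1)^2=o(n^{-1/2})$.

### A.1 Two preliminary lemmas

**Lemma A.1 (Expansion of the target).** *On $\mathcal P_n$,*

$$\tau=\sum_zq(z)\{\psi(z)+\langle m(x)+d(z),u(x)\rangle\}+O(n^{-2a}).$$

**Proof.** The expression in braces equals

$$\sum_{s'}\Big[\hat\mu(s',x)+\mathbf 1(s'=s)\frac{y-\hat\mu(s,x)}{\hat q(s\mid x)}\Big](f_1-f_0)(s'\mid x).$$

Summing against $q$ and subtracting $\tau$ leaves

$$\sum_xq(x)\sum_s(f_1-f_0)(s\mid x)\Big\{\frac{q(s\mid x)}{\hat q(s\mid x)}-1\Big\}(\mu-\hat\mu)(s,x).$$

Each of the last two factors is at most $C\max_{s,y}|q(s,y\mid x)/\hat q(s,y\mid x)-1|$ in absolute value. The sum is therefore $O(n^{-2a})$. ∎

**Lemma A.2 (Within-cell U-statistics).** *Let $K$ be a symmetric function of $k$ records. Suppose it vanishes unless they share a cell $x$, in which case $|K|\le M^{k-1}F(x)$. Its U-statistic has variance at most $C\,\hat{\mathbb E}[F^2]/(n\lambda^{k-1})$.*

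**Proof.** Let $K_j$ be the conditional expectation of $K$ given $j\ge1$ arguments. It vanishes unless they share a cell $x$, and then $|K_j|\le CM^{j-1}F(x)$. Hence $\mathbb EK_j^2\le CM^{j-1}\hat{\mathbb E}F^2$. Hoeffding's (1948) variance formula bounds the variance by $C\sum_{j=1}^kn^{-j}\mathbb EK_j^2$. Since $\lambda\le1$, the claim follows. ∎

### A.2 Proof of Theorem 4.1

Steps (i)–(iii) analyze the algorithm without the rule that makes every round idle. Step (iv) restores that rule. Write $\mathcal A$ for $A_k$ in Version A and $B_k$ in Version B.

Given the observational sample, the scores $\phi_t$ are i.i.d. with mean $\Delta$ and second moment $\bar\Lambda\Lambda'$, where

$$\Delta=\sum_I\omega(I)\langle h(I),u\rangle,\qquad
\Lambda'=\sum_{I,w}\frac{\omega(I)}{\sigma_w(I)}\sum_sf_w(s\mid x)\,h_w(I)(s)^2.$$

Here $x$ is the cell of $I$. Terms of size zero have $h_w(I)=0$ and are omitted. Each of $\Delta$, $\Lambda$, and $\Lambda'$ is a constant plus a U-statistic of the form in Lemma A.2.

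**(i) Bias.** Let $\bar d(x)=\sum_{s,y}q(s,y\mid x)d(z)$, so that $\hat{\mathbb E}\|\bar d\|^2\le Cn^{-2a}$. Then

$$\mathbb E\Delta=\begin{cases}\hat{\mathbb E}\langle(1-\nu)m+\rho^k(\nu m+d/k),\,u\rangle&\text{in Version A},\\[2pt]
\hat{\mathbb E}\langle(1-\nu)m+\rho_X^k(\nu m+\bar d),\,u\rangle&\text{in Version B}.\end{cases}$$

Expand the $k$th powers about one. Terms quadratic in $\rho-1$, $\rho_X-1$, and $\bar d$ contribute $o(n^{-1/2})$. Since $\hat{\mathbb E}[d\mid X]=0$ and $\hat{\mathbb E}[\rho d\mid X]=\rho_X\bar d$, both versions give

$$\begin{aligned}\mathbb E\Delta&=\hat{\mathbb E}\langle m+k\nu(\rho_X-1)m+\rho_X\bar d,\,u\rangle+o(n^{-1/2})\\
&=\hat{\mathbb E}\langle\rho(m+d),u\rangle+(k\nu-1)\hat{\mathbb E}[(\rho_X-1)\langle m,u\rangle]+o(n^{-1/2}).\end{aligned}$$

The second term is zero in Case I and is $O(n^{-b-c})=o(n^{-1/2})$ in Case II. Lemma A.1 now gives $\mathbb E\hat\tau-\tau=o(n^{-1/2})$.

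**(ii) Variance of the conditional mean.** Apply Lemma A.2 with $F=C\|u\|$. Since $(k-1)\gamma<2b$,

$$\operatorname{Var}\Delta\le Cn^{-2b}/(n\lambda^{k-1})=o(1/n).$$

Also $\operatorname{Var}_q\psi=V^{\mathrm{obs}}+o(1)$. Thus $n^{-1}\sum_i\psi(Z_i)+\Delta$ has variance $\{V^{\mathrm{obs}}+o(1)\}/n$.

**(iii) Conditional variance.** The ratios $\|h_w(I)\|^2/\sigma_w(I)$ are bounded. Lemma A.2 with constant $F$ shows that $\Lambda$ and $\Lambda'$ have variance $O(n^{2b-1})=o(1)$.

When $q=\hat q$ and $u=0$, both have mean $\mathcal A$. For Version B, this uses

$$\mathbb E\Big\|\nu m_w(x)+\frac1k\sum_{i=1}^kd_w(Z_i)\Big\|^2=\sigma_w(x)^2$$

for independent draws from $\hat q(\cdot\mid x)$. At any other law in $\mathcal P_n$, the means change by at most $C\hat{\mathbb E}(|\rho-1|+\|u\|)=o(1)$. Hence $\bar\Lambda-\mathcal A$ and $\Lambda'-\mathcal A$ tend to zero in $L_2$.

The expected conditional variance of $\hat\tau$ is therefore at most $\{\mathcal A^2+o(1)\}/N$. Together with (i) and (ii), this gives the risk bound.

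**(iv) The cap.** Let $L=\lceil3/\gamma\rceil$. The probability that some cell holds more than $L$ records is at most $M(C\lambda)^{L+1}=O(n^{-2})$. On this event the estimator is bounded, so the rule adds $o(1/n)$ to the risk. Idle rounds satisfy (2.1).

For the remaining samples, note that

$$\hat{\mathbb E}\|\nu m_w+d_w/k\|\ge\hat{\mathbb E}\|d_w\|/(2k),$$

because $\mathbb E\|V-\mathbb EV\|\le2\mathbb E\|V\|$ within each cell. Since $d_w$ is bounded and $r_w$ is bounded away from zero, $\bar\Lambda$ is bounded away from zero in both versions. A cell with at most $L$ records has a bounded number of items. Its recruitment probability is at most

$$C\{\hat q(x)+M^{k-1}n^{-k}\}\le C\lambda^{-k}\hat q(x).$$

Since $k\gamma<g$, this proves (2.1) for large $n$. ∎

### A.3 Proof of Theorem 5.1

We construct priors on $\mathcal P_n$ indexed by a scalar $\theta$, show that $\tau$ is nearly linear in $\theta$, and bound the Fisher information about $\theta$. Fix a design and an estimator. Since $\tau$ is bounded, we may truncate the estimator to a fixed interval. Order terms below are uniform in the design, the estimator, and $\theta$.

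#### A.3.1 The priors

Let $a^*=\max(a,c)$ in Case I and $a^*=a$ in Case II, so that $a^*+b<1/2$. Set

$$\delta=\frac{n^{-a^*}}{\log n},\qquad\beta=\frac{n^{-b}}{\log^2n},\qquad|\theta|\le\frac{\log n}{\sqrt n}.$$

Then $|\theta|/(\delta\beta)=o(1)$. Put $\tau_0=\hat{\mathbb E}\psi$, $\varphi=\kappa(\psi-\tau_0)$, and $\mathcal V=D^2+\kappa V^{\mathrm{obs}}$.

Draw independent uniform signs $\xi_z$, one for each possible record. In Case I let $\zeta_z=\xi_z$. In Case II let

$$\zeta_z=\xi_z-\sum_{s',y'}\hat q(s',y'\mid x)\,\xi_{(x,s',y')}.$$

Put $\Gamma_x=\sum_{z\text{ in cell }x}\xi_zJ(z)$. Using the centering of $J$ in Case II, we have in both cases, for $z$ in cell $x$,

$$\mathbb E\zeta_z=0,\qquad\mathbb E\Gamma_x=0,\qquad\mathbb E[\zeta_z\Gamma_x]=J(z).\tag{A.1}$$

The observational law is $q=\tilde q/Q$, where

$$\tilde q(z)=\hat q(z)(1+\delta\zeta_z)\{1+\theta\varphi(z)\},\qquad Q=\sum_z\tilde q(z).$$

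For the experimental laws, fix an orthonormal basis of each $\mathcal H_{x,w}$. Let $\pi$ be the density on $\mathcal H_x$ with independent Laplace coordinates of scale $\beta$. Let $\ell=-\nabla\log\pi$, whose coordinates are $\operatorname{sign}(v_i)/\beta$. Given the signs, draw $U_x$ independently across cells with density

$$\pi(v)\{1+\theta D\langle H(x)+\Gamma_x/\delta,\ \ell(v)\rangle\}.\tag{A.2}$$

This is a density because $\int\pi\ell=0$ and the factor in braces is uniformly $1+o(1)$. Let $u(x)$ be $U_x$ with each coordinate clipped to $[-\beta\log n,\beta\log n]$, and set $f_w=\hat f_w(1+u_w)$.

These laws lie in $\mathcal P_n$ for large $n$:

- We have $\|u\|=o(n^{-b})$ uniformly.
- The conditional ratios $q(s,y\mid x)/\hat q(s,y\mid x)$ are $1+O(\delta+|\theta|)=1+o(n^{-a})$.
- The marginal ratio $\rho_X$ is $1+O(\delta+|\theta|)$ in Case I and $1+O(|\theta|)$ in Case II. In each case it is $1+o(n^{-c})$.

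#### A.3.2 The target under the priors

A Laplace coordinate $V$ has $\mathbb E\min(|V|,\beta\log n)=\beta(1-1/n)$. Hence (A.2) gives

$$\mathbb E[u(x)\mid\xi]=(1-1/n)\,\theta D\{H(x)+\Gamma_x/\delta\}.$$

By (A.1),

$$\mathbb E[(1+\delta\zeta_z)u(x)]=(1-1/n)\,\theta D\{H(x)+J(z)\}.$$

It follows that $\sum_z\tilde q(z)\{\psi+\langle m+d,u\rangle\}$ has mean $\tau_0+\theta\mathcal V+O(\theta^2+|\theta|/n)$. Also $\mathbb EQ=1$ and $Q=1+O(\delta)$.

Given $\theta$, both sums consist of $M$ independent cell contributions of size $O(1/M)$. Their variances are $O(1/M)=o(1/n)$. Lemma A.1 yields

$$\mathbb E(\tau-\tau_0-\theta\mathcal V)^2=o(1/n).\tag{A.3}$$

#### A.3.3 Poisson sampling and the posterior

Let $n'=n+n^{4/5}$. Draw independent Poisson counts $n_z$ with means $n'\tilde q(z)$, and arrange the resulting records in uniformly random order. Call this sample $O$.

If $O$ has at least $n$ records, run the given procedure on the first $n$, which are i.i.d. from $q$. Otherwise run no experiment and report zero. Since $n'Q\ge n+n^{4/5}/2$ for large $n$, the latter event has probability at most $\exp(-n^{3/5}/C)$. It therefore suffices to bound the Bayes risk in this Poisson experiment.

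The information about $\theta$ in $O$ is at most that in $(\xi,O)$, which is

$$\mathbb E\sum_z\frac{n'\hat q(z)(1+\delta\zeta_z)\varphi(z)^2}{1+\theta\varphi(z)}=N\{\kappa V^{\mathrm{obs}}+o(1)\}.\tag{A.4}$$

Given $O$, the hidden variables of different cells remain independent. The likelihood of the signs in cell $x$ is proportional to

$$\mathcal L_x=\prod_{z\text{ in cell }x}(1+\delta\zeta_z)^{n_z}\exp[-\delta n'\hat q(z)\{1+\theta\varphi(z)\}\zeta_z].$$

The posterior density of $U_x$ is thus $\pi(v)\{1+\langle\eta_x,\ell(v)\rangle\}$, where

$$\eta_x=\theta D\{H(x)+\bar\Gamma_x/\delta\},\qquad\bar\Gamma_x=\frac{\mathbb E_\xi[\Gamma_x\mathcal L_x]}{\mathbb E_\xi\mathcal L_x}.$$

The factor $1+\langle\eta_x,\ell\rangle$ is again uniformly $1+o(1)$. Let $n_x$ be the number of records in cell $x$. We need three bounds.

First, $|\log\mathcal L_x|\le C\delta(1+n_x)$. Since $\Gamma_x$ is bounded and centered, $\|\bar\Gamma_x\|\le C\delta(1+n_x)$.

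Second, suppose $n_x\le k$ and the records are $z_1,\dots,z_{n_x}$. Then $\mathcal L_x=1+\delta\sum_i\zeta_{z_i}+O(\delta^2+\delta\lambda)$. By (A.1), $\bar\Gamma_x/\delta=\sum_iJ(z_i)+o(1)$.

Third, $\partial_\theta\bar\Gamma_x$ is the posterior covariance of $\Gamma_x$ and $\partial_\theta\log\mathcal L_x$, so it is $O(\delta\lambda)$.

Writing $\dot\eta_x=\partial_\theta\eta_x$, we conclude that

$$\|\dot\eta_x\|\le C(1+n_x),\qquad
\dot\eta_x=D\Big\{H(x)+\sum_{i=1}^{n_x}J(z_i)\Big\}+o(1)\quad\text{if }n_x\le k.\tag{A.5}$$

#### A.3.4 Information in the experiment

Let $T_{x,w}$ be the number of rounds in cell $x$ and arm $w$.

**Lemma A.3 (Information from one cell).** *The Fisher information in the experiment given $O$ is a sum $\sum_x\mathcal I_x$, where*

$$\mathcal I_x\le\frac{C\|\dot\eta_x\|^2}{\beta^2}\qquad\text{and}\qquad
\mathcal I_x\le\{1+o(1)\}\sum_w\|\dot\eta_{x,w}\|^2\,\mathbb E[T_{x,w}\mid O].$$

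**Proof.** Condition on $O$ and the seed. For an experimental history $\mathsf e$ consistent with the design, let

$$L_x(v)=\prod_{t:X_t=x}f_{W_t}(S_t\mid x),$$

with $f$ evaluated at $U_x=v$. The history has probability $\prod_x\Phi_x$, where $\Phi_x=\int\pi\{1+\langle\eta_x,\ell\rangle\}L_x$. Its score is $\sum_x\Xi_x$, with $\Xi_x=\dot\Phi_x/\Phi_x$.

For every fixed $(v_x)_x$, we have $\sum_{\mathsf e}\prod_xL_x(v_x)=1$. Summing over histories before integrating gives, for $x\ne x'$,

$$\mathbb E[\Xi_x\Xi_{x'}]=\int\pi\langle\dot\eta_x,\ell\rangle\int\pi\langle\dot\eta_{x'},\ell\rangle=0.$$

After averaging over the seed, we may therefore take $\mathcal I_x=\mathbb E[\Xi_x^2\mid O]$.

Let $\mathbb E^x$ denote expectation given $O$ when $\eta_x$ is replaced by zero and the other cells are unchanged. The actual law has density $1+\langle\eta_x,\ell(U_x)\rangle=1+o(1)$ relative to this law. Consequently

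$$\Xi_x=\{1+o(1)\}\frac{\int\pi\langle\dot\eta_x,\ell\rangle L_x}{\int\pi L_x}.$$

Since $\|\ell\|\le C/\beta$, the first bound follows.

The function $L_x$ is positive, bounded, and Lipschitz. Integration by parts gives $\int\pi\ell L_x=\int\pi\nabla L_x$. The last ratio is therefore the $\mathbb E^x$-conditional mean, given the history and seed, of $\langle\dot\eta_x,\nabla\log L_x(U_x)\rangle$.

Let $\Pi$ be the orthogonal projection that deletes the coordinates at which $U_x$ is clipped. Almost surely,

$$\langle\dot\eta_x,\nabla\log L_x(U_x)\rangle=\sum_{t:X_t=x}\frac{(\Pi\dot\eta_x)_{W_t}(S_t)}{1+u_{W_t}(x)(S_t)}.$$

Given all hidden variables, the summands are martingale differences, because elements of $\mathcal H_{x,w}$ have mean zero under $\hat f_w$. A round in arm $w$ has conditional second moment at most $\{1+o(1)\}\|\dot\eta_{x,w}\|^2$. Jensen's inequality now gives

$$\mathcal I_x\le\{1+o(1)\}\sum_w\|\dot\eta_{x,w}\|^2\,\mathbb E^xT_{x,w}.\tag{A.6}$$

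The density bound also gives $\mathbb E^xT_{x,w}=\{1+o(1)\}\mathbb E[T_{x,w}\mid O]$, which completes the proof. ∎

**Cells with more than $k$ records.** Given the signs, $n_x$ is Poisson with mean $O(\lambda)$. Thus

$$\mathbb E[(1+n_x)^2\mathbf 1(n_x>k)]\le C\lambda^{k+1}.$$

By (A.5), the first bound of Lemma A.3 limits the total expected contribution of these cells to $Cn\lambda^k/\beta^2$. If $g$ is finite, the cap gives $\mathbb E[T_{x,w}\mid O]\le Nn^g\hat q(x)$, and the second bound limits it to $CNn^g\lambda^{k+1}$. By the definition of $k$ and Assumption 2.3, either $k\gamma>2b$ or $g<(k+1)\gamma$. The contribution is therefore $o(N)$.

**Cells with at most $k$ records.** In part (a), (5.1) and (A.5) give $\|\dot\eta_{x,w}\|^2\le D^2+o(1)$. Since $\sum_{x,w}T_{x,w}\le N$, these cells contribute at most $N\{D^2+o(1)\}$.

In part (b), let $\mathcal G_x$ be generated by the ordered covariates of $O$ and all records outside cell $x$. The variable $\mathbb E^xT_{x,w}$ is $\mathcal G_x$-measurable. Indeed, the design reads only covariates, and under $\mathbb E^x$ the law of the experimental responses depends on $O$ only through records outside $x$.

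Given $\mathcal G_x$ and $n_x\le k$, the records in cell $x$ have density $1+o(1)$ relative to independent draws from $\hat q(\cdot\mid x)$. The averaged form of (5.1) then gives $\mathbb E[\|\dot\eta_{x,w}\|^2\mid\mathcal G_x]\le D^2+o(1)$. Taking expectations in (A.6) again bounds the total contribution by $N\{D^2+o(1)\}$.

#### A.3.5 Completion of the proof

By the chain rule for Fisher information, (A.4) and Section A.3.4 show that the information in all the data satisfies $\mathcal I(\theta)\le N\{\mathcal V+o(1)\}$.

Give $\theta$ a cosine-squared density on its interval, vanishing at both endpoints. This prior has information $\mathcal I_0=O(n/\log^2n)=o(N)$. Given the seed, the sample space is countable, the probabilities are continuously differentiable in $\theta$, and the score has mean zero. The van Trees inequality (Gill and Levit, 1995) gives

$$\mathbb E(\hat\tau-\tau_0-\theta\mathcal V)^2\ge\frac{\mathcal V^2}{\mathbb E\mathcal I(\theta)+\mathcal I_0}\ge\frac{\mathcal V-o(1)}N.$$

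By (A.3) and the triangle inequality in $L_2$, the same asymptotic lower bound holds for $\mathbb E(\hat\tau-\tau)^2$. The prior is supported on $\mathcal P_n$, so it also holds for the worst-case risk. ∎

### A.4 Proofs of Theorems 3.1 and 3.2

Suppose first that $k=0$. Take $H=0$ and $J=Kd$ for a fixed $K>0$. Condition (5.1) concerns only $j=0$ and holds trivially. Here $D=K\sum_w\hat{\mathbb E}r_w$. Since $K$ is arbitrary, Theorem 5.1 gives $NR_n\to\infty$.

For $k\ge1$, Theorem 4.1 supplies the upper bounds. For the lower bounds, write $\operatorname{unit}(v)=v/\|v\|$, with $\operatorname{unit}(0)=0$. Given functions $G_w(z)$ chosen below, set

$$H_w=\begin{cases}\operatorname{unit}(m_w)&\text{in Case I},\\ \hat{\mathbb E}[G_w\mid X]&\text{in Case II},\end{cases}
\qquad J_w=\frac{G_w-H_w}k.$$

The centering required in Case II holds. Moreover,

$$H_w+\sum_{i=1}^jJ_w(z_i)=\Big(1-\frac jk\Big)H_w+\frac1k\sum_{i=1}^jG_w(z_i),\tag{A.7}$$

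$$D=\sum_w\hat{\mathbb E}\Big[\Big(1-\frac1k\Big)\langle m_w,H_w\rangle+\frac1k\langle m_w+d_w,G_w\rangle\Big].\tag{A.8}$$

**Theorem 3.1.** Take $G_w=\operatorname{unit}(\nu m_w+d_w/k)$. For $j\le k$, (A.7) is a convex combination of vectors of norm at most one, so (5.1) holds.

In Case I, the integrand in (A.8) is $(1-1/k)\|m_w\|+\|m_w+d_w\|/k$. In Case II, its expectation is

$$\hat{\mathbb E}\langle m_w+d_w/k,G_w\rangle=\hat{\mathbb E}\|m_w+d_w/k\|.$$

In both cases $D=A_k$, and Theorem 5.1(a) applies.

**Theorem 3.2.** Take $G_w=(\nu m_w+d_w)/\sigma_w$. It is bounded, and $\|H_w\|\le1$ in both cases. Under independent draws from $\hat q(\cdot\mid x)$, the expected squared norm of (A.7) is

$$\Big\|\Big(1-\frac jk\Big)H_w+\frac jk\,\frac{\nu m_w}{\sigma_w}\Big\|^2+\frac{j\,r_w}{k^2\sigma_w^2}
\le1-\frac jk+\frac jk\cdot\frac{\nu^2\|m_w\|^2+r_w/k}{\sigma_w^2}=1.$$

Given $X$, the integrand in (A.8) has mean

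$$\Big(1-\frac1k\Big)\langle m_w,H_w\rangle+\frac{\nu\|m_w\|^2+r_w}{k\sigma_w}.$$

This equals $(1-1/k)\|m_w\|+\sigma_w$ in Case I and $\sigma_w$ in Case II. Thus $D=B_k$, and Theorem 5.1(b) applies. ∎

### A.5 Proof of Corollary 3.1

In every cell, Jensen's inequality gives

$$\nu\|m_w\|\le\hat{\mathbb E}\big[\|\nu m_w+d_w/k\|\mid X\big]\le\Big(\nu^2\|m_w\|^2+\frac{r_w}{k^2}\Big)^{1/2}\le\sigma_w.$$

This proves the ordering. Since $m_w$ and $r_w$ are bounded and $r_w$ is bounded away from zero, it also proves (a).

The first inequality is an equality exactly when the vectors $\nu m_w+d_w(z)/k$ in the cell lie on one closed ray from the origin. For a binary surrogate, $\mathcal H_{x,w}$ is one-dimensional. Taking the difference between the values at $1$ and $0$ gives (c).

For (b), consider Case I and fix $s\ne s'$. For $z=(x,s,y)$, the difference between the values of $(2w-1)(m_w+d_w(z))$ at $s$ and $s'$ is

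$$\hat\mu(s,x)-\hat\mu(s',x)+\frac{y-\hat\mu(s,x)}{\hat q(s\mid x)}.$$

At $y=\max\mathcal Y$, this is at least $y-\hat\mu(s',x)>0$. At $y=\min\mathcal Y$, it is negative by the same argument. The vectors therefore do not lie on one ray.

In Case II, varying $y$ with $s$ fixed moves the vector along the centered indicator of $s$. When $|\mathcal S|\ge3$, two such indicators are linearly independent, so again there is no common ray.

In both situations, the gap in the first inequality is a continuous, strictly positive function of $\hat q(\cdot\mid x)$ and $\hat f_w(\cdot\mid x)$. Assumption 2.1 confines these to a fixed compact set of strictly positive mass functions. The gap is therefore bounded away from zero. ∎
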